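\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Real}{\operatorname{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The price of weight quantization\\ for fixed-depth ReLU networks in $L^p(\mu)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the worst case over a H\"older ball, fixed-depth ReLU networks with real weights approximate no faster, up to logarithms, than networks whose weights have $O(\log(1/\eps))$ bits. We show that this fails for individual functions of $d\ge2$ variables, at every depth $L\ge 2$. With one hidden layer, real weights can reach accuracy $\eps$ with $O(\log^3(1/\eps))$ neurons where polynomially bounded weights need $\eps^{-c}$. For $L\ge3$ and sufficiently fast rates, bounding the weights can raise the number of neurons to any power below $(L-1)/(L-2)$. For even $L\ge4$ it can raise the number of weights to any power below $L/(L-2)$. These separations compare networks of equal depth. They hold for the Lebesgue measure if the output is clipped to $[-1,1]$, and without clipping for a measure with a $C^\beta$ density that may vanish.

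For arbitrary measures we determine the price exactly. Among $C^\beta$ functions that real weights approximate with $L$ layers and $\eps^{-\gamma}$ weights, the worst exponent for quantized networks of unrestricted depth is $\min\{d/\beta,\ (d-1)/\beta+\lfloor L/2\rfloor\gamma\}$. In contrast, unclipped networks with one hidden layer that are bounded in Lebesgue $L^p$ can be quantized at a constant factor in size, if the error is measured in $L^q$ with $q<p$.
\end{abstract}

\section{Introduction}

Much of the approximation theory of networks with the activation $\varrho(x)=\max\{0,x\}$ assumes that a network of accuracy $\eps$ has \emph{quantized} weights, with $O(\log(1/\eps))$ bits each. Such networks can be stored, and they can be counted. If the depth may grow, the assumption has a price, since unrestricted weights double the rate on H\"older balls of low smoothness \cite{Y}. Voigtlaender and Petersen \cite{VP} left open whether it has a price in $L^p$ at \emph{fixed} depth. For the worst case over a H\"older ball, the answer has turned out to be no \cite{AFGM,S,Na}.

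In learning theory, however, one approximates a single function $f$ under a single distribution $\mu$. This paper asks whether quantization is free for every pair $(f,\mu)$. The same question decides whether the weight bounds used to define network approximation spaces \cite{GV} matter at fixed depth. Counting does not answer it for a fixed measure, because networks with real weights and networks with quantized weights have the same metric entropy up to logarithms.

We show that quantization is not free. For regular measures it can cost a whole hidden layer. For general measures its cost cannot be recovered by any increase in depth, and we compute the exact exponent.

\paragraph*{Structure of the paper}
Section~\ref{sec:results} recalls the worst-case theory and states the two main results, Theorems~\ref{thm:main} and~\ref{thm:price}. Section~\ref{sec:opt} discusses their optimality and gives a case in which quantization is free. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and Section~\ref{sec:rest} contains the remaining proofs.

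\section{Approximation with and without quantization}\label{sec:results}

Throughout, $d\ge2$, $1\le p<\infty$ and $Q=[0,1]^d$. The symbol $L^p$ without a measure refers to the Lebesgue measure $\lambda$ on $Q$. The norm $\|f\|_{C^\beta}$ is the maximum of the suprema of all derivatives of order at most $\lceil\beta\rceil-1$ and the H\"older constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of top order.

\begin{definition}
A \emph{network} with $L$ layers is a tuple $\Phi=((A_1,b_1),\dots,(A_L,b_L))$ of matrices and vectors. Its realization is $\Real\Phi(x)=A_Lx_{L-1}+b_L\in\R$, where $x_0=x$ and $x_i=\varrho(A_ix_{i-1}+b_i)$ for $0<i<L$. We write $N(\Phi)$ for the number of neurons, including inputs and output, and $W(\Phi)$ for the number of nonzero entries (\emph{weights}) of all $A_i$ and $b_i$.

The network is \emph{$(s,\eps)$-bounded} if all weights lie in $[-\eps^{-s},\eps^{-s}]$. It is \emph{$(s,\eps)$-quantized} if they also lie in $2^{-s\lceil\log_2(1/\eps)\rceil}\Z$.

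The \emph{clipped} version of a function $g$ is $[g]=\max\{-1,\min\{1,g\}\}$.
\end{definition}

At fixed depth and size $\eps^{-O(1)}$, rounding turns an $(s,\eps)$-bounded network into an $(s',\eps)$-quantized one, with uniform error at most $\eps$ on $Q$ \cite[Lemma~3.7]{BGKP}. Clipping the output is the usual convention in nonparametric regression.

\subsection{Worst-case rates}

By \cite[Theorem~II.3]{VP}, for every finite Borel measure $\mu$, quantized networks of fixed depth with $O(\eps^{-d/\beta})$ weights approximate the unit ball of $C^\beta$ within $O(\eps)$ in $L^p(\mu)$. For $\mu=\lambda$, real weights cannot improve this exponent at fixed depth \cite{AFGM,S}. For uniform approximation by fully connected networks of fixed depth, Nagler \cite{Na} attains even the optimal logarithmic factor with weights bounded by one.

\subsection{Individual functions and regular measures}

Let $\beta>0$. We consider two settings.
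\begin{itemize}
\item[(A)] The target $f:Q\to[-1,1]$ is measurable, $\mu=\lambda$, and the error of $\Phi$ is $\|f-[\Real\Phi]\|_{L^p}$.
\item[(B)] The target is $f\in C^\beta(Q)$, the probability measure $\mu$ has a density in $C^\beta(Q)$, and the error of $\Phi$ is $\|f-\Real\Phi\|_{L^p(\mu)}$.
\end{itemize}
Let $N_L(\eps)$ and $W_L(\eps)$ be the least numbers of neurons and of weights of a network with at most $L$ layers and error at most $\eps$. Let $N^s_L(\eps)$ and $W^s_L(\eps)$ be the same minima over $(s,\eps)$-bounded networks. Lower bounds for these apply in particular to quantized networks.

\begin{theorem}\label{thm:main}
The following hold in each of the settings (A) and (B). All inequalities are valid for every $s\in\N$ and all $\eps$ below a threshold that may depend on $s$, $f$ and $\mu$.
\begin{enumerate}
\item There is a pair $(f,\mu)$ with
\[
N_2(\eps),W_2(\eps)\lesssim\log^3(1/\eps),\qquad N_2^s(\eps),W_2^s(\eps)\ge\eps^{-c},
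\]
where $c>0$ is an absolute constant. In (B), both $f$ and the density are $C^\infty$.
\item Let $L\ge3$ and $1<\theta<\frac{L-1}{L-2}$. For every sufficiently small $\gamma>0$ there is a pair $(f,\mu)$ with
\[
N_L(\eps)\le\eps^{-\gamma},\qquad N_L^s(\eps)\ge\eps^{-\theta\gamma}.
\]
\item Let $L\ge4$ be even and $1<\theta<\frac{L}{L-2}$. For every sufficiently small $\gamma>0$ there is a pair $(f,\mu)$ with
\[
W_L(\eps)\le\eps^{-\gamma},\qquad W_L^s(\eps)\ge\eps^{-\theta\gamma}.
\]
\end{enumerate}
\end{theorem}

The real weights in the upper bounds have size at most $\exp(O(\log^2(1/\eps)))$. Thus a slight relaxation of the polynomial bound already changes the rates.

\subsection{Individual functions and arbitrary measures}

Call $(f,\mu)$ \emph{$(L,\gamma)$-admissible} if $\|f\|_{C^\beta}\le1$, $\mu$ is a Borel probability measure on $Q$, and for all small $\eps$ some network with at most $L$ layers and at most $\eps^{-\gamma}$ real weights satisfies $\|f-\Real\Phi\|_{L^p(\mu)}\le\eps$.

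\begin{theorem}\label{thm:price}
Let $\beta,\gamma>0$ and $L\ge2$, and set
\[
\gamma^*=\min\Big\{\frac d\beta,\ \frac{d-1}\beta+\Big\lfloor\frac L2\Big\rfloor\gamma\Big\}.
\]
\begin{enumerate}
\item For every admissible pair and all small $\eps$, some $(s,\eps)$-quantized network with $O(\eps^{-\gamma^*})$ weights approximates $f$ within $\eps$ in $L^p(\mu)$. Its depth and $s$ depend only on $d,\beta,p$.
\item There is an admissible pair, with $\mu$ absolutely continuous, such that for every $s$, all $(s,\eps)$-quantized networks of any depth with error at most $\eps$ have at least $\eps^{-\gamma^*+o(1)}$ weights.
\end{enumerate}
\end{theorem}

In particular, for any prescribed algebraic rate, there are a pair $(f,\mu)$ and a fixed depth at which real weights attain that rate, while no quantized networks improve the exponent $d/\beta$ of \cite{VP}.

\paragraph*{Related results}
That a threshold gate can need exponentially large weights is classical \cite{MK,H}, and our doubling chain is a geometric version of such examples. Goldmann, H{\aa}stad and Razborov \cite{GHR} separated large from small weights in threshold circuits of depth two. They also showed that one more layer removes large weights at polynomial cost.

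For ReLU networks and suitably regular distributions, Vardi and Shamir \cite{VS} remove large weights at the cost of roughly tripling the depth and increasing the size polynomially. This does not preserve approximation rates. Weights can also diverge along convergent sequences of networks of fixed size \cite{PRV}, which by itself gives no separation of rates. The device of hiding a label in a tiny perturbation of the input, used for Theorem~\ref{thm:price}(2), appears in \cite{BLPR} in the context of adversarial examples.

\section{Optimality of the results}\label{sec:opt}

For one hidden layer, the separation in Theorem~\ref{thm:main} needs either the clipping in (A) or the irregularity of the density in (B). Without both, quantization is free, up to an arbitrarily small loss in $p$.

\begin{theorem}\label{thm:free}
Let $1\le q<p$. There is $C=C(d,p,q)$ such that for every two-layer network $\Phi$ with $\|\Real\Phi\|_{L^p}\le1$ and every $\eps\in(0,\frac12)$, there is a two-layer network $\Phi'$ with
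\[
N(\Phi')\le4N(\Phi),\qquad\|\Real\Phi-\Real\Phi'\|_{L^q}\le\eps,
\]
whose weights are bounded by $(N(\Phi)/\eps)^C$.
\end{theorem}

By scaling and rounding, every algebraic rate that two-layer networks attain for a function $f$ in $L^p$ is therefore attained by quantized two-layer networks in $L^q$.

The situation is as follows.
\begin{itemize}
\item For arbitrary measures, the exponent $\gamma^*$ is exact for all $d\ge2$, $L\ge2$, $\beta$ and $\gamma$.
\item For the pairs constructed in setting (B), the loss is exactly one layer: quantized networks with $L+1$ layers match the real ones (Remark~\ref{rem:layer}).
\item Theorem~\ref{thm:main} does not cover the number of \emph{weights} at odd depth. For $L\ge3$, we do not claim that its ratios are the largest possible.
\item We do not know whether quantization changes rates for bounded targets, \emph{unclipped} networks and $\mu=\lambda$ when $L\ge3$.
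\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We construct a planar function that one hidden layer produces by cancelling exponentially large weights, and that it cannot produce otherwise. We then repeat this function so often that the earlier layers are affine on most copies.

The first lemma is a standard count of linear pieces; see \cite{T,GKNV}. A \emph{$j$-region} of $\Phi$ is a maximal set of inputs at which the same neurons of the first $j$ hidden layers have positive output.

\begin{lemma}\label{lem:regions}
The $j$-regions are convex, and $x_j$ is an affine function of $x$ on each. If $W(\Phi)\ge1$, a line meets at most $C_j\min\{N(\Phi)^j,W(\Phi)^{\lceil j/2\rceil}\}$ of them.
\end{lemma}

\begin{proof}
The first claim follows by induction, since each layer adds linear inequalities. Fix a line. Let $b(v)$ count the points on it where the neuron $v$, or a neuron on which $v$ depends, switches. Between such points for the inputs of $v$, the pre-activation of $v$ is affine. Hence $b(v)\le1+2\sum_{u\to v}b(u)$, and $b(v)=0$ if $v$ has no inputs.

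Let $S_i$ be the sum of $b(v)$ over layer $i$. Then $S_0=0$, $S_1\le W$ and $S_i\le N(1+2S_{i-1})$. For $i\ge2$, each neuron of layer $i-1$ has $b\le1+2S_{i-2}$, so also $S_i\le W(3+4S_{i-2})$. The line meets at most $1+2\sum_{i\le j}S_i$ regions.
\end{proof}

\subsection{Clusters of neurons}

Since $2\varrho(t)=t+|t|$, a two-layer network realizes a function
\begin{equation}\label{eq:shallow}
\Psi=A+\sum_{i=1}^m c_i|\ell_i|
\end{equation}
with $A,\ell_i$ affine. We may assume $m\ge1$ and $|\nabla\ell_i|=1$.

Given $\delta>0$, join $i$ and $k$ if $\sup_Q|\ell_i-\ell_k|\le\delta$ or $\sup_Q|\ell_i+\ell_k|\le\delta$. The connected components of this graph are called \emph{clusters}. In each cluster $S$ choose a member $\ell_S$, and change signs so that $\sup_Q|\ell_i-\ell_S|\le m\delta$ for all $i\in S$. Put
\[
J_S=\sum_{i\in S}c_i\ell_i,\qquad\Sigma_S=\{x\in Q:|\ell_S(x)|\le m\delta\}.
\]
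Outside the strips $\Sigma_S$ we have
\begin{equation}\label{eq:jumps}
\Psi=A+\sum_S\sgn(\ell_S)\,J_S .
\end{equation}

We repeatedly use an elementary fact. If $g$ is affine on a convex body in $\R^k$, then $|g|<t\sup|g|$ holds on at most a fraction $C_kt$ of the body. In particular, a bound on $|g|$ over half of the body extends to the whole body, up to a constant.

The next lemma controls $J_S$ without any assumption on the coefficients $c_i$.

\begin{lemma}\label{lem:isolate}
There are $c,C>0$, depending only on $d$, with the following property. Let $m\delta\le c\rho$ and $\kappa=c\rho/m^3$. Suppose $\ell_S(x)=0$ and $B(x,\rho)\subset Q$. With $\nu=\nabla\ell_S$, put
\[
Z=\{x+y+t\nu:\ y\perp\nu,\ |y|\le\rho/2,\ |t|\le4m\delta\}.
\]
Suppose that for some $b\in\R$ we have $|\Psi-b|\le\vartheta$ on $Z$, outside a set of measure $\kappa\lambda(Z)$. Then
\[
\sup_{\Sigma_S}|J_S|\le\frac{Cm\vartheta}{\kappa\rho},\qquad
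\sup_Q|J_S|+|\nabla J_S|\le\frac{Cm\vartheta}{\kappa\delta}.
\]
\end{lemma}

\begin{proof}
Consider the normal lines $t\mapsto x+y+t\nu$. For $i\in S$, the function $\ell_i$ has slope at least $\frac12$ on each of them. It vanishes at a point $t_i(y)$ that is affine in $y$ and satisfies $|t_i(y)|\le2m\delta$.

Let $k\notin S$, and let $a$ be the supremum of $|\ell_k(x+y+t_i(y)\nu)|$ over $|y|\le\rho/2$. The component of $\nabla\ell_k$ tangent to $\{\ell_i=0\}$ has length at most $2a/\rho$. Both gradients are unit vectors, so $\sup_Q|\ell_k\mp\ell_i|\le Ca/\rho$ for one choice of sign. As $k\notin S$, this gives $a\ge\rho\delta/C$.

Apply the elementary fact to all pairs $(i,k)$. For three quarters of all $y$, every kink from $S$ on the normal line has distance at least $\eta=c_1\rho\delta/m^2$ from every kink not from $S$. Here $c_1=c_1(d)\le 1$, and we take $c\le c_1/64$. By Markov's inequality, for three quarters of all $y$ the exceptional set meets the normal line in length at most $32\kappa m\delta\le\eta/2$.

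Take $y$ with both properties. Divide the kinks from $S$ into maximal runs that are not interrupted by other kinks. Each run has a kink-free interval of length $\eta$ on either side. On at least half of such an interval, $|\Psi-b|\le\vartheta$. The corresponding affine piece of $\Psi$ therefore differs from $b$ by at most $C\vartheta/\kappa$ for all $|t|\le4m\delta$. The two pieces adjacent to a run differ by $2\sum c_i\ell_i$, summed over the run.

Adding the runs gives $|J_S|\le Cm\vartheta/\kappa$ on half of $Z$, and hence on $Z$. Since $J_S$ is affine, the stated bounds follow from the dimensions of $Z$.
\end{proof}

\subsection{A function that needs large weights}

Fix $T\in\N$, $w=1/100$ and $r=w/1000$. On $\R^2$, consider the linear forms $x_2$, $x_2+x_1$ and $x_2-x_1$. For one such form $\pi$ and $c\in\Z$, the \emph{slab} $(\pi,c)$ is the set $\{|\pi-c|<w\}$. We use only the following slabs, with the indicated heights:
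\[
\begin{array}{llll}
H_t:&(x_2,\ t),&\phantom{-}2^{t-1},&0\le t\le T,\\
P_t:&(x_2+x_1,\ 1+5t),&-2^{t-1},&0\le t<T,\\
M_t:&(x_2-x_1,\ 1-3t),&-2^{t-1},&0\le t<T.
\end{array}
\]
Let $\psi$ be the piecewise linear function that equals $1$ on $[-w+r,w-r]$, vanishes outside $(-w,w)$, and is affine on the two remaining intervals. Set
\[
G=\sum_{(\pi,c)}\text{height}\cdot\psi(\pi-c).
\]

The following integer points are called \emph{nodes}, where $0\le t<T$. Reduction modulo $3$ and $5$ shows that each lies in exactly the slabs listed.
\[
\begin{array}{lll}
\text{node }z&\text{slabs}&G(z)\\ \hline
(0,0)&H_0&1/2\\
(4t+1,t)&H_t,\ P_t&0\\
(4t-1,t)&H_t,\ M_t&0\\
(4t,t+1)&H_{t+1},\ P_t,\ M_t&0
\end{array}
\]
Every slab contains a node.

Let $D=[-40T,40T]^2$. Let $K$ be the union of the set
\[
\{x\in D:\ |\pi(x)-c|\ge w+r\text{ for all slabs }(\pi,c)\}
\]
and the diamonds $\{|x-z|_1\le w-2r\}$ around the nodes. On the $r/2$-neighborhood of $K$, the function $G$ is locally constant with values in $\{0,\frac12\}$.

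Call $x$ \emph{deep} if $B(x,r)\subset K$. Say that a line \emph{follows the upper edge} of $(\pi,c)$ if it is a graph over $x_1$ and $|\pi-c-w|\le w/2$ at all its points with $|x_1|\le5T$. For the \emph{lower edge}, replace $-w$ by $+w$ on the left. A line follows at most one edge.

\begin{lemma}\label{lem:lines}
A line that passes within distance $1$ of a node and contains no deep point follows an edge of a slab.
\end{lemma}

\begin{proof}
Parametrize the line by arc length $u$, starting within distance $1$ of a node. For $|u|\le30T$ it stays in $[-35T,35T]^2$. Call a form \emph{steep} if its derivative along the line has modulus at least $\frac14$. The three derivatives are $\sin\varphi$ and $\sin\varphi\pm\cos\varphi$ for some $\varphi$, so at most one form is not steep.

In a parameter interval of length $4$, a steep form is within $2w$ of an integer on a set of measure at most $32w$. Since $96w<1$, every unit interval contains a parameter at which no steep form is that close to an integer. The corresponding point is not deep. Hence one form $\pi$ is not steep, and $|\pi-c|<w+3r$ at this point for some slab $(\pi,c)$. Over two adjacent unit intervals $\pi$ changes by less than $\frac12$, so $c$ is always the same.

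Thus the affine function $e=\pi-c$ satisfies $|e|\le w+3r$ for $|u|\le29T$. In particular, the line is almost parallel to the slab, and its points with $|x_1|\le5T$ have $|u|\le15T$.

Let $z$ be a node in this slab, and let $x$ be the point of the line with $x_1=z_1$. Then $|x-z|_1=|e(x)|$. As $x$ is not deep, $|e(x)|>w-4r$; say $e(x)>w-4r$. Within distance $14T$ of $x$ in both directions we have $e\le w+3r$, so the slope of $e$ has modulus at most $r/(2T)$. Therefore $|e-w|\le19r\le w/2$ for $|u|\le15T$. The other sign is symmetric.
\end{proof}

\begin{lemma}\label{lem:hard}
There is an absolute constant $C_1$ such that every $\Psi$ of the form \eqref{eq:shallow} on $\R^2$ with
$\int_K|[\Psi]-G|\le(2mT)^{-C_1}$ satisfies
\[
\sum_i|c_i\ell_i(0)|\ge2^{T-3}.
\]
\end{lemma}

\begin{proof}
Put $\vartheta=(2mT)^{-C_1/2}$. By Markov's inequality, and since $G\in\{0,\frac12\}$ on $K$, we have $|\Psi-G|\le\vartheta$ on $K$ outside a set of measure $\vartheta$. Call a function \emph{small} if it is bounded on $D$ by $(2mT)^C\vartheta$, with an absolute constant $C$ independent of $C_1$.

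Identify $D$ with the unit square, so that $r$ becomes $\rho=r/(80T)$. Form clusters at the scale $\delta=c\rho/m^2$, with a small absolute $c$. If the line $\{\ell_S=0\}$ contains a deep point and $C_1$ is large, then $J_S$ is small by Lemma~\ref{lem:isolate}.

For each slab $U$, let $a_U$ be the sum of $\pm2J_S$ over the clusters whose line follows the lower edge of $U$ and contains no deep point. The sign is that of $\ell_S$ above the line.

Fix a node $z$. In the rescaled square, the strips $\Sigma_S$ have total width at most $2c\rho$. We can therefore choose $z'$ within $r$ of $z$, and $z''$ within $r$ of $z-(0,\frac12)$, such that the discs of rescaled radius $\delta$ around them miss all strips. Both discs lie in $K$. On each, $\Psi$ coincides with an affine function given by \eqref{eq:jumps}; call these $A'$ and $A''$. The elementary fact shows that $A'-G(z)$ and $A''$ are small. Moreover,
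\[
A'-A''=\sum 2\sgn(\ell_S(z'))\,J_S,
\]
where the sum is over the clusters whose line separates $z'$ from $z''$.

By Lemma~\ref{lem:lines}, each such line contains a deep point or follows an edge. All three forms are within $2r$ of an integer at $z'$, and within $2r$ of that integer minus $\frac12$ at $z''$. So a line that follows an edge separates $z'$ from $z''$ if and only if this is the lower edge of a slab containing $z$. Consequently
\[
\sum_{U\ni z}a_U-G(z)\quad\text{is small for every node }z.
\]

Choose $C_1$ so large that these functions are bounded by $\frac1{16}$, and evaluate them at the origin. With $h_t=a_{H_t}(0)$, the table of nodes gives
\[
h_0\ge\tfrac12-\tfrac1{16},\qquad h_{t+1}\ge2h_t-\tfrac3{16}.
\]
Hence $h_T\ge2^{T-2}$. Finally, $h_T\le2\sum_i|c_i\ell_i(0)|$.
\end{proof}

\subsection{Repetition and conclusion}

Let $\Lambda=200T$ and $n\in\N$, and define
\[
G_n=\sum_{(\pi,c)}\ \sum_{|i|\le2n}\text{height}\cdot\psi(\pi-c-i\Lambda).
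\]
For $v\in\Lambda\{1,\dots,n\}^2$ we have $G_n=G(\cdot-v)$ on the unit neighborhood of $D+v$. Also, $G_n(x)=0$ if $0\le x_1\le2n\Lambda$ and $|x_2|\ge5n\Lambda$. Put
\[
g_n(u)=G_n\big(2n\Lambda u_1,\ 5n\Lambda(2u_2-1)\big).
\]

For even $n$, let $\Delta$ be the sawtooth function that vanishes outside $(0,1)$ and maps each $[\frac{i-1}n,\frac in]$ affinely onto $[0,1]$. It has one hidden layer with $n+1$ neurons. With $\Delta^j$ denoting its $j$-fold iterate, and $\Delta^0$ the identity, set
\[
F(u)=g_n(\Delta^j(u_1),\Delta^j(u_2)),\qquad u\in[0,1]\times\R .
\]
This function has three properties.
\begin{itemize}
\item It vanishes unless $0<u_2<1$.
\item The unit square contains a product grid of $R\times R$ disjoint rectangles, with $R=n^{j+1}$ and total area $1/125$. On each, $F$ is an affine copy of $G|_D$.
\item It is realized with $j+2$ layers and $O(nT)$ neurons. It is also realized with $2j+2$ layers and $O(nT)$ weights, by passing the two values of each sawtooth through a layer of two neurons.
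\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For claim 1, take $j=0$, $n_k=1$ and $\alpha=1$. For claims 2 and 3, take $n_k=2^k$ and $\alpha=1+1/\gamma$, with $j=L-2$ and $j=(L-2)/2$ respectively. The \emph{size} of a network is its number of neurons in claim 2, its number of weights in claim 3, and either number in claim 1. After deleting unused neurons, $N(\Phi)\le W(\Phi)+d+1$.

\emph{Construction.} Define
\[
\begin{array}{lll}
\text{in (A):}&\eta_k=2^{-\alpha pk},&a_k=1,\\
\text{in (B):}&\eta_k=1/(2k^2),&a_k=2^{-\alpha k/2}.
\end{array}
\]
Choose disjoint intervals $(y_k,y_k+\eta_k)\subset[0,1]$. Let
\[
F_k(x)=F\big(x_1,(x_2-y_k)/\eta_k\big),
\]
where $F$ is built with $T=k^2$ and $n=n_k$. Write $R_k=n_k^{j+1}$. Let $K_k\subset Q$ consist of the points whose first two coordinates lie in one of the $R_k^2$ copies of $K$.

In (A), set $f=[\sum_kF_k]$.

In (B), choose smooth functions $\chi,\chi'$ with values in $[0,1]$, supported in the $r/2$-neighborhood of $K$, with $\chi=1$ on $K$ and $\chi'=1$ on $\operatorname{supp}\chi$. Their derivatives can be bounded independently of $T$. Transplant them to all copies to obtain $\chi_k$ and $\chi_k'$. Set $f=\sum_ka_k\chi_k'F_k$, and let $\mu$ have density proportional to $\sum_ka_k^p\chi_k$.

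The function $F_k$ is locally constant near the support of $\chi_k'$. So in both series, the derivatives of order $i$ of the $k$-th term are $O(a_k(k^4R_k)^i)$. Hence $f$ and the density are $C^\infty$ in claim 1. In the other claims they are $C^\beta$ once $\alpha>2(j+1)\lceil\beta\rceil$, which holds for small $\gamma$.

\emph{Upper bounds.} In both settings, $\sum_{i\le k}a_iF_i$ is realized with $L$ layers and has error $O(2^{-\alpha k})$. Its size is $O(k^3)$ in claim 1 and $O(k^22^k)$ otherwise. Since $1/\alpha<\gamma$ in claims 2 and 3, the stated upper bounds follow.

\emph{A lower bound at each scale.} Let $\Phi$ have $L'\le L$ layers, $N$ neurons, and weights bounded by $M\ge1$. We may assume $L'\ge2$. Suppose that every line meets at most $P$ of its $(L'-2)$-regions, and that
\begin{equation}\label{eq:cond}
P\le1+R_k/8,\qquad2^{\alpha k}(NM)^L<2^{k^2-2}.
\end{equation}
We claim that, with an absolute constant $C_0$,
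\begin{equation}\label{eq:low}
\text{error of }\Phi\ \ge\ 2^{-\alpha k}(2Nk)^{-C_0}.
\end{equation}

Fix $x_3,\dots,x_d$. The sides of the $R_k^2$ rectangles lie on $4R_k$ lines. On each line, at most $P-1$ sides have their endpoints in different regions. So at least half of the rectangles have all four corners in one region, and by convexity they lie in that region.

On such a rectangle, $\Real\Phi/a_k$ has the form \eqref{eq:shallow} in the coordinates of $D$, with $m\le N$. Up to scaling, the $\ell_i$ are the pre-activations of the last hidden layer. Therefore
\[
\sum_i|c_i\ell_i(0)|\le\frac{(NM)^L}{2a_k}<2^{k^2-3}.
\]
By Lemma~\ref{lem:hard}, the integral of $|[\Real\Phi/a_k]-G|$ over $K$ exceeds $(2Nk^2)^{-C_1}$.

Sum over the rectangles, integrate over $x_3,\dots,x_d$, and apply H\"older's inequality on a set of measure at most $\eta_k$. This gives
\[
\big\|[\Real\Phi/a_k]-F_k\big\|_{L^p(K_k)}\ge\eta_k^{1/p}(2Nk)^{-C}
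\]
with an absolute $C$. In (A), this is \eqref{eq:low}. In (B), we have on $K_k$
\[
|\Real\Phi-f|\ge a_k\big|[\Real\Phi/a_k]-F_k\big|,
\]
and the density there is at least $a_k^p$. Since $a_k^2=2^{-\alpha k}$, we again obtain \eqref{eq:low}.

\emph{Choice of scale.} Let $\Phi$ be $(s,\eps)$-bounded with error at most $\eps$, where $\eps$ is small. Take $M=\eps^{-s}$.

For claim 1, let $k=\lfloor\frac12\log_2(1/\eps)\rfloor$. Here $P=1$. If $N\le\eps^{-1/(4C_0)}$, then \eqref{eq:cond} holds, and \eqref{eq:low} gives an error of at least $\eps^{3/4}(2k)^{-C_0}>\eps$. This contradiction proves claim 1.

For claims 2 and 3, let
\[
\theta_*=\frac{j+1}j\le2,\qquad k=\Big\lfloor\frac{\log_2(1/\eps)}{\alpha+3C_0}\Big\rfloor.
\]
Suppose that the size $X$ of $\Phi$ is at most $c\,2^{k\theta_*}$, with a small constant $c$. In both cases Lemma~\ref{lem:regions} gives $P\lesssim X^j$, so \eqref{eq:cond} holds. Then \eqref{eq:low} shows that the error exceeds $2^{-(\alpha+3C_0)k}\ge\eps$. Hence
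\[
X\gtrsim\eps^{-\theta_*/(\alpha+3C_0)},\qquad\frac{\theta_*}{\alpha+3C_0}=\frac{\theta_*\gamma}{1+(1+3C_0)\gamma}.
\]
For small $\gamma$ the last quantity exceeds $\theta\gamma$. Finally, $\theta_*=\frac{L-1}{L-2}$ in claim 2 and $\theta_*=\frac L{L-2}$ in claim 3.
\end{proof}

\begin{remark}\label{rem:layer}
In (B), on the support of $\mu$, one may replace $G_n(x)$ by
\[
\tfrac12\,\psi\big(\dist(x_1,E)+\dist(x_2,E)\big),\qquad E=\Lambda\{1,\dots,n\}.
\]
This has two hidden layers and $O(n)$ weights of polynomial size. After rounding, quantized networks with $L+1$ layers thus satisfy the upper bounds of Theorem~\ref{thm:main}.
\end{remark}

\section{Proofs of Theorems~\ref{thm:price} and \ref{thm:free}}\label{sec:rest}

We use two known constructions.
\begin{itemize}
\item \emph{Localization} \cite[Lemma~IV.1]{VP}. Let $I$ be a half-open box in a fixed bounded set, with sides longer than $2\delta$, and let $B\ge1$. Some four-layer network with $O_d(1)$ weights of size $O(B+1/\delta)$ computes $(x,y)\mapsto y\mathbf 1_I(x)$ for $|y|\le B$. The only exceptions are points $x\in I$ within $\delta$ of $\partial I$, where the error is at most $2B$.
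\item \emph{Polynomials} \cite[Lemma~A.5]{PV}. Any $m$ polynomials of degree less than $\beta'$ with bounded coefficients are approximated simultaneously on $Q$, within $\eps$, by one network with $O(m+\eps^{-d/\beta'})$ weights of size $\eps^{-O(1)}$. Its depth depends only on $d$ and $\beta'$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Write $j=\lfloor L/2\rfloor$.

\emph{Part 1.} Let $\Phi$ have at most $\eps^{-\gamma}$ weights and error at most $\eps$. Put $h=\eps^{1/\beta}$ and $\delta=h\eps^p$. As in \cite{VP}, we shift the grid to suit $\mu$. Averaging over $a\in[0,h)^d$ gives a grid $a+h\Z^d$ such that the points within $\delta$ of its hyperplanes have $\mu$-measure at most $2d\eps^p$.

Divide each region of the last hidden layer according to whether $\Real\Phi$ is below $-1$, in $[-1,1]$, or above $1$. The resulting parts are convex, and $[\Real\Phi]$ is affine on each. By Lemma~\ref{lem:regions}, a line meets $O(\eps^{-j\gamma})$ parts.

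Consider the grid cubes that meet $Q$. Call one \emph{regular} if all its vertices lie in the same part. Every other cube has an edge whose endpoints lie in different parts. Counting along grid lines, there are $O(\eps^{-j\gamma}h^{1-d})$ irregular cubes.

In each column of cubes in the first coordinate direction, merge maximal runs of regular cubes into boxes. Adjacent regular cubes lie in the same part, so $[\Real\Phi]$ is affine on each such box. Its coefficients are $O(1/h)$, because it is bounded by $1$ on a cube of side $h$. Together with the irregular cubes, we obtain a partition into
\[
m\lesssim\min\{h^{-d},\ \eps^{-j\gamma}h^{1-d}\}=\eps^{-\gamma^*}
\]
boxes.

Define $g=[\Real\Phi]$ on the regular boxes. On each irregular cube, let $g$ be a Taylor polynomial of $f$ at a point of that cube in $Q$. Since $|f|\le1$, we have $|f-g|\le|f-\Real\Phi|+C\eps$ on $Q$.

Implement the Taylor polynomials with $\beta'=2\beta$. The overhead is $\eps^{-d/(2\beta)}\le\eps^{-\gamma^*}$, because $d\ge2$. Implement each affine function, clipped to $[-1,1]$, with $O(1)$ weights. Localize all these functions to their boxes, add them, and round the weights.

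The result has fixed depth, $O(m)+O(\eps^{-\gamma^*})$ weights, and error $O(\eps)$ in $L^p(\mu)$. Replacing $\eps$ by a constant multiple of it and enlarging $s$ proves Part 1.

\emph{Part 2.} Decreasing $\gamma$ if necessary, assume $j\gamma\le1/\beta$. For large $k$, put $h_k=2^{-k/\beta}$ and choose an even $n_k\asymp2^{\gamma k}k^{-3}$. Choose disjoint intervals $I_k\subset[0,1]$ of length $1/(2k^2)$.

Let $\sigma$ vanish outside $(0,1)$ and take the values $\pm1$ alternately on the $n_k$ intervals of length $1/n_k$, except on linear ramps whose width we choose later. Let $q_k(x)$ be $\sigma\circ\Delta^{j-1}$, with $n=n_k$, applied to $x_d$ after rescaling $I_k$ to $[0,1]$. This is realized with $2j\le L$ layers and $O(n_k)$ weights. It vanishes for $x_d\notin I_k$, and changes sign at $\asymp n_k^j$ heights. These heights do not depend on the ramps, and their spacing is much larger than $h_k$.

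Let $X_k$ consist of the points at these heights whose other coordinates lie in $h_k\Z\cap[\frac14,\frac34]$. Then
\[
M_k:=|X_k|\asymp n_k^jh_k^{1-d}=2^{k(\gamma^*+o(1))}.
\]

Let $\mathcal N_k$ be the set of realizations of networks, of any depth, with at most $M_k/k^3$ weights from $[-2^{k^2},2^{k^2}]\cap2^{-k^2}\Z$. After unused neurons are deleted, such a realization is determined by listing each weight with its endpoints. Therefore
\[
\log|\mathcal N_k|\lesssim(M_k/k^3)(k^2+\log M_k)=o(M_k).
\]
By Hoeffding's inequality and a union bound, there are signs $(\xi_x)_{x\in X_k}$ such that every $g\in\mathcal N_k$ has $\xi_xg(x)\le0$ at a quarter or more of the points of $X_k$.

Let $a_k=c\,2^{-k}$. Fix a smooth bump $\phi$ that equals $1$ on $B(0,\frac18)$ and is supported in $B(0,\frac14)$. Define
\[
f=\sum_k\sum_{x\in X_k}\xi_xa_k\,\phi\big((\cdot-x)/h_k\big).
\]
The supports are disjoint and $a_k=ch_k^\beta$, so $\|f\|_{C^\beta}\le1$ for small $c$.

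Since $\mathcal N_k$ is finite, there is $\tau_k<h_k/8$ such that every $g\in\mathcal N_k$ varies by at most $a_k/2$ on each ball $B(x,\tau_k)$, $x\in X_k$. Now make the ramps so narrow that each of these balls contains a smaller ball $U_x$, just above or just below $x$, on which $q_k=\xi_x$. Let $\mu$ give mass proportional to $k^{-2}$ to level $k$, divided equally among the balls $U_x$ and uniform on each.

On the support of level $k$ we have $f=a_kq_k$. Hence $\sum_{i\le k}a_iq_i$ has error at most $2^{-k}$ and $O(2^{\gamma k}k^{-3})$ weights. So $(f,\mu)$ is admissible.

On the other hand, every $g\in\mathcal N_k$ satisfies $|f-g|\ge a_k/2$ on a quarter of the balls of level $k$. Thus $\|f-g\|_{L^p(\mu)}\gtrsim2^{-k}k^{-2}$. Given $s$ and a small $\eps$, let $k$ be maximal with $2^{-k}k^{-3}\ge\eps$. Then no member of $\mathcal N_k$ has error at most $\eps$. But $\mathcal N_k$ contains the realizations of all $(s,\eps)$-quantized networks with at most $M_k/k^3=\eps^{-\gamma^*+o(1)}$ weights.
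\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Write $\Psi=\Real\Phi$ as in \eqref{eq:shallow}, and put $e=1/q-1/p>0$. We choose parameters $\tau$, $\rho$, $\delta$ in this order, each a sufficiently high fixed power of $\eps/m$.

\emph{Step 1: moving away from the boundary.} Let $\Theta$ contract $Q$ about its center by the factor $1-\rho$, and put $Q'=\Theta(Q)$. Suppose $x$ has distance at least $\tau$ from $\partial Q$ and from all hyperplanes $\{\ell_i=0\}$. Then $\Psi$ is affine on $B(x,\tau)$, with gradient $O(\tau^{-d-1})$. The remaining points have measure $O(m\tau)$. By H\"older's inequality,
\[
\|\Psi\circ\Theta-\Psi\|_{L^q}\lesssim\rho\tau^{-d-1}+(m\tau)^e .
\]
We choose $\tau$ and $\rho$ so that the left side is at most $\eps/3$.

\emph{Step 2: merging clusters.} Form clusters at scale $\delta$. Let $\Gamma$ denote any quantity bounded by $(m/\rho)^C$, with $C=C(d,p)$. Clusters whose strips miss $Q'$ contribute an affine function on $Q'$.

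For each of the others, apply Lemma~\ref{lem:isolate} with radius $\rho/4$, with $b=0$, and with $\vartheta=(\kappa\lambda(Z))^{-1/p}\le\Gamma\delta^{-1/p}$. Its hypothesis holds by Markov's inequality. We obtain
\[
\sup_{\Sigma_S}|J_S|\le\Gamma\delta^{-1/p},\qquad\sup_Q|J_S|+|\nabla J_S|\le\Gamma\delta^{-1-1/p}.
\]

Let $V$ be the union of the strips within $Q'$, so that $\lambda(V)\lesssim m^2\delta$. On $Q'\setminus V$, the function $\Psi$ equals
\[
\Psi_1=A_1+\sum_S\sgn(\ell_S)J_S,
\]
where the sum is over the clusters whose strips meet $Q'$. As $Q'\setminus V$ fills more than half of $Q'$, the affine function $A_1$ also has coefficients at most $\Gamma\delta^{-1-1/p}$.

Put $\zeta=Cm^2\delta$, with $C$ so large that $V$ covers at most half of $B(x,\zeta)\cap Q'$ for each $x\in Q'$. The bounds on jumps and gradients show that $\Psi_1$ varies by at most $\Gamma\delta^{-1/p}$ on this set. Averaging over its part outside $V$ gives
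\[
|\Psi_1(x)|\le C\zeta^{-d}\int_{B(x,\zeta)\cap Q}|\Psi|+\Gamma\delta^{-1/p}.
\]
The averaging operator is bounded on $L^p$, so $\|\Psi_1\|_{L^p(V)}\le\Gamma$. H\"older's inequality now yields $\|\Psi-\Psi_1\|_{L^q(Q')}\le\Gamma\delta^e$. We choose $\delta$ so that $\|(\Psi-\Psi_1)\circ\Theta\|_{L^q}\le\eps/3$.

\emph{Step 3: implementing the jumps.} The function $|M\ell_S+J_S|-|M\ell_S|$ is realized by four neurons. It is bounded in modulus by $|J_S|$, and it equals $\sgn(\ell_S)J_S$ wherever $M|\ell_S|\ge|J_S|$. If $M$ is a sufficiently high power of $m/\eps$, substituting it for each term changes $\Psi_1\circ\Theta$ by at most $\eps/3$ in $L^q$. The resulting network has at most $4m+2$ hidden neurons, and its weights are bounded by a fixed power of $m/\eps$.
\end{proof}

\end{document}
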